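# The Price of Selecting Variables Separately in ROC Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The induced approach to *receiver operating characteristic* (ROC) regression fits one model to diseased subjects and another to nondiseased subjects. Variables selected separately in the two need not agree. We determine what every separate method must pay to make them agree. Suppose that two Gaussian linear models with known variance share $s$ of $d$ covariates, that their effects differ by a factor of at most $e^{\eta}$, where $\eta\le1$, and that the two analyses may share a random seed but no data. For orthogonal designs, $\eta>0$ and a fixed probability of agreement, the minimax error of the agreed submodel for the probit area under the curve (AUC) exceeds that of joint selection by a factor of order $\exp\{\Theta(\eta\sqrt s)\}$, until it reaches the error of the full model. For identical coefficients and agreement probability $\alpha\ge1/2$, the minimax standardized prediction loss is of order $\min\{d,\ s\log(ed/s)+s^2/(1-\alpha)^2\}$. The lower bounds hold for all designs with bounded sparse eigenvalues. When $\log d\gg\sqrt s$ and adequate pilot estimates exist, we give explicit bounds on the constant in the exponent, whose ratio tends to one as $\alpha\to0$.

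## 1. Introduction

The ROC curve describes how well a biomarker separates diseased from nondiseased subjects, and the AUC summarizes it in one number. When covariates affect the marker, the induced methodology models each group and derives the covariate-specific AUC from the two fits [1].

With many covariates, some must be selected. Wang [2] pointed out that selecting them separately may give two different submodels, although one expects the same variables to matter in both groups. He proposed a joint group penalty, followed by the focused information criterion (FIC) [3], and expected joint selection to be superior. His simulations showed gains of up to 25%. Theory for group penalties likewise gives at most constant-factor gains when there are only two regressions [4, 5].

These comparisons do not require the separate selections to agree, and so they leave the original concern open. Is disagreement a defect of particular methods, or must every separate method give up accuracy to avoid it? The same question arises when two cohorts are analyzed independently and are expected to report the same variables.

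In this paper, we answer the question in the minimax sense for Gaussian models with known variance and orthogonal designs. Write $e^\eta\le e$ for the largest ratio between the effects of a variable in the two groups, and fix the probability of agreement. Agreement multiplies the AUC error by a factor of order $\exp\{\Theta(\eta\sqrt s)\}$, subject to the cap given by the full model. Thus joint selection is superior by a stretched exponential factor as soon as the groups differ by a fixed percentage. If the groups are identical, agreement costs only a constant factor in prediction when $s\lesssim\log(ed/s)$, and a polynomial factor beyond that.

Two lines of earlier work are relevant. The first concerns the instability of selection [6] and its reduction by resampling [7]. The recent paper [8] derives limits on reproducibility for individual features near a selection boundary. The second concerns replicable algorithms [9], which use a shared seed to return identical outputs on two samples from *one* distribution. The closest results are those of Bun et al. [10] and Hopkins et al. [11], who showed that replicable estimation of a dense mean vector costs a factor of the dimension. Our term $s^2$ is the sparse counterpart of that cost. To our knowledge, the minimax rates for selected submodels and the effect of differences between the populations are new.

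Several tools are borrowed. Trigonometric weights combined with correlated sampling are due to Raz [12] and Kindler et al. [13]; see also [14, 15] for their connection with Dirichlet eigenfunctions. The exponential race is a known coupling [16]. Our integration by parts is related to fingerprinting arguments [17], and exponentially small agreement probabilities were studied in [18].

Section 2 defines the model and the procedures. Section 3 states the results, and Section 4 discusses them. All proofs are in the Supplement.

## 2. ROC Regression

For $g\in\{D,\bar D\}$, we observe

$$y_g=Z_g\theta_g+\sigma\varepsilon_g,\qquad \varepsilon_g\sim\mathcal N(0,I_n),\tag{1}$$

independently, with known $n\times d$ designs $Z_g$ and known $\sigma$. As in the local model of [2], put $b_g=\sqrt n\,\theta_g/\sigma$ and $\Delta=b_D-b_{\bar D}$. The AUC at covariate value $z$ satisfies $\Phi^{-1}(\mathrm{AUC}_z)=z^T\Delta/\sqrt{2n}$.

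Let $\Theta(s,\eta)$ be the set of pairs $(b_D,b_{\bar D})$ with a common support $J$, $|J|\le s$, such that

$$e^{-\eta}\le b_{Dj}/b_{\bar Dj}\le e^{\eta},\qquad j\in J.\tag{2}$$

No minimal effect size is assumed. For a submodel $S\subset\{1,\dots,d\}$ and a subject $z\in\{-1,1\}^d$, define

$$\begin{aligned}
L_z(S)&=|S|+\tfrac12\Big(\sum_{j\notin S}z_j\Delta_j\Big)^2,\\
L_A(S)&=|S|+\tfrac12\sum_{j\notin S}\Delta_j^2,\\
L_P(S)&=|S|+\tfrac12\sum_{j\notin S}\big(b_{Dj}^2+b_{\bar Dj}^2\big).
\end{aligned}\tag{3}$$

Call the designs *orthogonal* if $Z_g^TZ_g=nI_d$. In that case, $L_z(S)/n$ is the mean squared error of the least squares estimate of $\Phi^{-1}(\mathrm{AUC}_z)$ in the fixed submodel $S$, which is the risk targeted by the FIC. Its average over subjects is $L_A(S)/n$, and $\sigma^2L_P(S)/n$ is the mean prediction error. For other designs, we keep (3) as a measure of model size plus omitted effects. The full model always has loss $d$.

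A *separate procedure* is a pair $(\hat S_D,\hat S_{\bar D})$ in which $\hat S_g$ depends only on $y_g$ and on a shared random seed independent of the data. The two rules may differ. This covers SCAD, LASSO and stability selection applied to each group, with any within-group tuning. A *joint procedure* computes one set $\hat S_D=\hat S_{\bar D}$ from both samples.

For a loss $L$ and $\alpha\in(0,1)$, let $R^{\rm sep}$ be the infimum of all $R$ for which some separate procedure satisfies

$$\Pr\big(\hat S_D=\hat S_{\bar D},\ L(\hat S_D)\le R\big)\ge\alpha\quad\text{throughout }\Theta(s,\eta).\tag{4}$$

Define $R^{\rm joint}$ in the same way. Subscripts indicate the loss. Finally, put

$$\tau^2=\log\frac{ed}{s},\qquad
m=\begin{cases}\sqrt s/(1-\alpha),&\alpha\ge1/2,\\ \sqrt{s/\log(1/\alpha)},&\alpha<1/2.\end{cases}\tag{5}$$

The letters $c,c_0,C$ denote positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

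## 3. Minimax Rates for Separate Selection

### 3.1. Orthogonal Designs

**Theorem 1.** *Let the designs be orthogonal, $1\le s\le d$, $0\le\eta\le1$ and $e^{-s}\le\alpha<1$. Then*

$$c\min\{d,G(c)\}\le R^{\rm sep}\le C\min\{d,G(C)\},\tag{6}$$

*where $G$ is given in the table. If also $\alpha\le1-e^{-s}$, the last column holds.*

| Loss | $G(t)$ | $R^{\rm joint}$ |
|---|---|---|
| $L_A$, for $\eta>0$ | $s(1+\eta^2\tau^2)\,e^{t\eta m}$ | $\asymp s(1+\eta^2\tau^2)$ |
| $L_P$ | $s(\tau^2+m^2)\,e^{t\eta m}$ | $\asymp s\tau^2$ |
| $L_z$, for $\eta>0$ and $\alpha\ge1/2$ | $s+s^2\eta^2(\tau^2+m^2)\,e^{t\eta m}$ | $\lesssim s+s^2\eta^2\tau^2$ |

The joint bounds are attained by keeping the $s$ variables with the largest group norm, which is a model on the group LASSO path.

The separate bounds are attained by the full model or by the following rule. Each group converts its estimates into angles $\varphi_j\in[0,\pi/2]$, which grow logarithmically with the estimated effect. Let $Q$ be the law of the random set that contains each $j$ independently with probability $\sin^2\varphi_j$. The seed supplies independent standard exponential variables $T_S$, one for each submodel, and the group reports

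$$\hat S=\operatorname*{argmin}_S\ T_S/Q(S).\tag{7}$$

*Remark 2.* Take $\alpha=1/2$. For fixed $\eta>0$, joint selection has AUC loss of order $s\log(ed/s)$. In contrast, no separate procedure improves on the full model by more than a constant factor once $s\ge C\eta^{-2}\log^2(ed)$. For $\eta=0$, the second row of the table gives the minimax rate of replicable variable selection, with no logarithmic gap.

### 3.2. General Designs

The lower bound comes from a statement about which variables are missed. It does not depend on how the selected model is subsequently fitted.

**Theorem 3.** *Let $0\le\eta\le1$ and $e^{-s}\le\alpha<1$.*

*(i) Suppose that $\|Z_gv\|^2\le n\|v\|^2$ for both groups and all $s$-sparse $v$. Let $s\le k\le c_0d$ and*

$$t_*=c\big(\sqrt{\log(d/k)}+m\big)e^{c\eta m}.$$

*Call $j$ large if $b_{Dj}\ge t_*$ and $\Delta_j\ge\eta t_*/2$. For every separate procedure, there is a point of $\Theta(s,\eta)$ with $b_D\ge b_{\bar D}\ge0$ at which*

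$$\Pr\big(\hat S_D=\hat S_{\bar D},\ |\hat S_D|\le k,\ \hat S_D\text{ misses fewer than }s/12\text{ large variables}\big)<\alpha.$$

*The same holds for joint procedures with $m$ replaced by $0$. All lower bounds of Theorem 1 hold for these designs.*

*(ii) Let $\alpha\ge1/2$ and $r\ge1$. Suppose that there are estimators $\hat b_g(y_g)$ such that, throughout $\Theta(s,\eta)$, $\max_g\|\hat b_g-b_g\|\le r\sqrt s$ with probability at least $(1+\alpha)/2$. Then*

$$R_P^{\rm sep}\le Csr^2m^2e^{C\eta m},\qquad R_A^{\rm sep}\le s+C\eta^2sr^2m^2e^{C\eta m}.$$

Any upper bound on the sparse eigenvalues can be reduced to the one in (i) by rescaling the covariates. Under a restricted eigenvalue condition and for fixed $\alpha$, the LASSO gives $r^2=O(\log d)$ in (ii) [19]. The stretched exponential price therefore persists when $d$ is much larger than $n$.

A short exchange between the analyses does not remove it.

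**Corollary 4.** *Let the designs be as in Theorem 3(i), and let $0<\eta\le1$. Allow the two analyses to exchange $\ell\le s-1$ bits interactively. If they satisfy (4) for $L_A$ with $\alpha=1/2$, then*

$$R\ge c\min\Big\{d,\ s(1+\eta^2\tau^2)\exp\Big(c\eta\sqrt{s/(\ell+1)}\Big)\Big\}.$$

### 3.3. The Constant in the Exponent

Write $\kappa(\alpha)=\Phi^{-1}(1-\alpha/2)$.

**Theorem 5.** *Fix $\eta>0$ and $\alpha\in(0,1)$. Let $s\to\infty$ with $\log d/\sqrt s\to\infty$. Suppose that every design column has norm at most $\sqrt n$. Suppose also that there are estimators $\hat b_g(y_g)$ with $\|\hat b_g-b_g\|\le r_s$ with probability tending to one uniformly on $\Theta(s,\eta)$, where $r_s\ge1$ and $\log r_s=o(\sqrt s)$. Then, for $L_A$ and $L_P$, we have $\log R^{\rm joint}=o(\sqrt s)$ and*

$$\frac{\pi\eta}{\kappa(\alpha)}\le\liminf\frac{\log R^{\rm sep}}{\sqrt s}\le\limsup\frac{\log R^{\rm sep}}{\sqrt s}\le\frac{\pi\eta}{\kappa\big(2\alpha/(1+\alpha)\big)}.\tag{8}$$

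For $\alpha=1/2$, the two bounds are about $4.66\eta$ and $7.29\eta$. Their ratio tends to one as $\alpha\to0$.

## 4. Discussion

The advantage of joint selection over separate selection lies in agreement. If the two groups may report different models, each attains the usual sparse prediction rate on its own. If they must report the same model without seeing each other's results, the loss grows as in (6). Taking the union of two separately selected sets avoids this price, but it is a joint procedure in our sense and is unavailable to independent studies.

For replication studies, the result means that failure to select the same model is weak evidence against a common support. Without a minimal effect size, such failures are unavoidable in the worst case unless the method is much less accurate than the usual minimax rate.

Some questions remain. We have not closed the gap in (8) for fixed $\alpha$, nor matched Corollary 4 by a protocol. Rule (7) uses $s$ and $\eta$, and its direct evaluation takes time exponential in the number of undecided variables. Unknown variances and unequal sample sizes are not treated.

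## Supplement: Proofs

Put $f(t)=(e^{\eta t}-1)/\eta$, so that $te^{\eta t/2}\le f(t)\le te^{\eta t}$. At $\eta=0$, expressions containing $1/\eta$ are read as limits.

### A. The Coupling

**Lemma 6.** *Let $Q,Q'$ correspond to angles $\varphi,\varphi'$, and let $O=\sum_{S\subset J}\min\{Q(S),Q'(S)\}$. Let $\gamma$ be the vector with entries $\varphi_j-\varphi_j'$ for $j\in J$, together with both $\varphi_j$ and $\varphi_j'$ for $j\notin J$. The two races (7) return the same subset of $J$ with probability at least $O/(2-O)$. Moreover,*

$$1-O\le\|\gamma\|,\qquad O\ge\tfrac12\prod_i\cos^2\gamma_i.$$

*Proof.* If $Q(S)Q'(S)>0$, conditioning on $T_S$ shows that both races return $S$ with probability

$$\Big(\sum_{S'}\max\Big\{\frac{Q(S')}{Q(S)},\frac{Q'(S')}{Q'(S)}\Big\}\Big)^{-1}\ge\frac{\min\{Q(S),Q'(S)\}}{2-O}.$$

Sum over $S\subset J$ to obtain the first claim.

Next, $B:=\sum_{S\subset J}\sqrt{Q(S)Q'(S)}=\prod_i\cos\gamma_i$. The Cauchy–Schwarz inequality gives $B^2\le O(2-O)$. Hence $O\ge B^2/2$ and $(1-O)^2\le1-B^2\le\|\gamma\|^2$. ∎

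In particular, the probability in Lemma 6 is at least $\max\{1-2\|\gamma\|,\ B^2/4\}$.

### B. Upper Bounds in Theorems 1 and 3

For $\eta\le1$, (2) gives $|\Delta_j|\le2\eta|b_{Dj}|$. Thus, if $|S|\le s$ and $\sum_{j\notin S}b_{Dj}^2\le sH^2$, then

$$L_P\le s+5sH^2,\qquad L_A\le s+2\eta^2sH^2,\qquad L_z\le s+2\eta^2s^2H^2.\tag{9}$$

Under orthogonality, $X_g=Z_g^Ty_g/(\sigma\sqrt n)=b_g+\xi_g$, with $\xi_g$ standard normal.

**Joint selection.** Let $S$ contain the $s$ largest values of $X_{Dj}^2+X_{\bar Dj}^2$, and stack the two groups. Since $|J\setminus S|\le|S\setminus J|$,

$$\|b_{J\setminus S}\|\le\|X_{S\setminus J}\|+\|\xi_{J\setminus S}\|\le2\max_{|I|=s}\|\xi_I\|.$$

By the Chernoff bound, the squared maximum exceeds $12s\tau^2$ with probability at most $\binom ds2^se^{-3s\tau^2}\le e^{-s}$. Apply (9).

**Separate selection.** Put $M=40m\ge40$, $t_0=\sqrt2\,\tau$ and

$$w(x)=\frac1\eta\log\frac{1+\eta\max\{|x|,t_0\}}{1+\eta t_0},\qquad
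\varphi_{gj}=\frac{\pi}{2M}\min\{M,w(X_{gj})\}.\tag{10}$$

The function $w$ is 1-Lipschitz, and $|w(b_{Dj})-w(b_{\bar Dj})|\le1$ by (2). Hence, for $j\in J$,

$$E\{w(X_{Dj})-w(X_{\bar Dj})\}^2\le9.$$

For $j\notin J$,

$$Ew(X_{gj})^2\le E(|\xi_{gj}|-t_0)_+^2\le e^{-t_0^2/2}=s/(ed).$$

The entries of $\gamma$ in Lemma 6 are therefore independent, with $E\gamma_i^2\le1/2$ and $E\|\gamma\|^2\le10s(\pi/2M)^2$.

Call the outcome a success if the groups select the same subset of $J$ and $\|\xi_{D,J}\|^2\le sM^2$. The last condition fails with probability at most $\min\{M^{-2},e^{-3s}\}$. By Lemma 6, the probability of failure is at most

$$\pi\sqrt{10s}/M+M^{-2}\le11\sqrt s/M.$$

This is at most $1-\alpha$ for $\alpha\ge1/16$. For $\alpha<1/16$, independence gives

$$EB^2\ge\prod_i(1-E\gamma_i^2)\ge e^{-5\pi^2s/M^2}\ge\alpha^{1/4},$$

so success has probability at least $\alpha^{1/4}/4-e^{-3s}\ge\alpha$.

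An omitted variable has $w(X_{Dj})<M$, and hence $|X_{Dj}|<t_0e^{\eta M}+f(M)$. On success, (9) therefore holds with

$$H=t_0e^{\eta M}+f(M)+M\lesssim(\tau+m)e^{40\eta m}.$$

Together with $\eta m\le e^{\eta m}$ and the option of selecting the full model, this proves the upper bounds in (6).

**Theorem 3(ii).** In (10), use $\hat b_g$ in place of $X_g$, take $w(x)=\eta^{-1}\log(1+\eta|x|/r)$, and put $M=21m$. When both pilot bounds hold, $\|\gamma\|^2\le11s(\pi/2M)^2$. The races then fail to return a common subset of $J$ with probability at most $\pi\sqrt{11s}/M\le(1-\alpha)/2$. Otherwise, (9) holds with $H=r\{f(M)+1\}$. ∎

### C. Lower Bounds in Theorems 1 and 3

**The prior.** Let $a=\frac1{10}\sqrt{\log(d/k)}$ and $M\ge1$. Draw distinct indices $j_1,\dots,j_s$ uniformly, and independently draw $u$ uniformly from $[0,3M]^s$. For $x\in[0,3M]$, define

$$\beta(x)=ae^{\eta t}+f(t),\qquad t=\min\{M,(x-M)_+\}.$$

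Then $0\le\beta'\le1+\eta\beta$ almost everywhere. Let $V_i,V_i'$ be independent with density $p(v)=8\sin^2(4\pi v)$ on $[1/4,1/2]$, and set

$$b_{Dj_i}=\beta(u_i)e^{\eta V_i},\qquad b_{\bar Dj_i}=\beta(u_i)e^{-\eta V_i'}.\tag{11}$$

All other coefficients are zero. This parameter belongs to $\Theta(s,\eta)$, and $\Delta_{j_i}\ge\eta\beta(u_i)/2$.

Call $j_i$ *low* if $u_i<M$ and *high* if $u_i>2M$. Let $N(S,u)$ be the number of low variables in $S$ plus the number of high variables outside $S$.

The first lemma says that low variables are rarely found.

**Lemma 7.** *If $c_0$ is small enough, then for any set $\hat S$ computed from both samples and the seed,*

$$\Pr\big(|\hat S|\le k,\ \hat S\text{ contains at least }s/12\text{ low variables}\big)\le e^{-5s}.$$

*This also holds conditionally on $u$.*

*Proof.* Condition on $u,V,V'$ and on the indices that are not low. Let $P_0$ be the law obtained by setting the low coefficients to zero.

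Under $P_0$, the low indices are independent of the data and are sampled without replacement from at least $d/2$ indices. The event therefore has $P_0$-probability at most $2^s(2k/d)^{s/12}$.

By the design assumption, the likelihood ratio of the true law to $P_0$ has second moment at most $e^{(e+1)a^2s}\le(d/k)^{s/24}$. The Cauchy–Schwarz inequality bounds the true probability by $\{2^{13/12}(k/d)^{1/24}\}^{s/2}$. This is at most $e^{-5s}$ for small $c_0$. ∎

The second lemma says that separate selections cannot both agree and have small $N$. Put $\Lambda=27$.

**Lemma 8.** *For any separate procedure, let $\rho_1=\Pr(\hat S_D\ne\hat S_{\bar D})$ and $\rho_2=\Pr(N(\hat S_D,u)>s/6)$. Then*

$$\Pr\big(\hat S_D=\hat S_{\bar D},\ N(\hat S_D,u)\le s/6\big)\le\exp\Big(-\frac{s}{128\Lambda^2M^2}\Big),\tag{12}$$

$$\tfrac12-10\rho_1-4\rho_2\le16\Lambda M\rho_1/\sqrt s.\tag{13}$$

*Proof.* **Step 1: reduction.** Condition on the indices $j_i$. The matrix $W_g=Z_{g,J}/\sqrt n$ has norm at most one. Hence $y_g/\sigma$ can be generated as $W_gX_g$ plus independent $\mathcal N(0,I-W_gW_g^T)$ noise, where now $X_g\sim\mathcal N(b_{g,J},I_s)$.

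Condition also on this extra noise and on the seed. It suffices to prove (12) and (13) conditionally, since they are linear in the probabilities. Now $\hat S_g$ is a function of $X_g$, and all coordinates of $X_D$ and $X_{\bar D}$ are independent given $u$. Write $q_S^g(u)=\Pr(\hat S_g=S\mid u)$.

**Step 2: Fisher information.** One coordinate has the form $X=\beta e^{\pm\eta V}+\xi$. Its score for $\beta$ is $E(e^{\pm\eta V}\xi\mid X)$. Integrating by parts in $V$ shows that, for $\eta>0$, the score also equals $\mp(\eta\beta)^{-1}E\{(p'/p)(V)\mid X\}$.

Since $\int p'^2/p=64\pi^2$, the square root of the Fisher information for $u_i$ is at most

$$(1+\eta\beta)\min\{\sqrt e,\ 8\pi/(\eta\beta)\}\le\sqrt e+8\pi\le\Lambda.$$

Scores of different coordinates are orthogonal. Bessel's inequality therefore gives, for bounded $\psi$ and almost every $u$,

$$\big\|\nabla_uE\{\psi(X_g)\mid u\}\big\|^2\le\Lambda^2\operatorname{Var}\{\psi(X_g)\mid u\}.\tag{14}$$

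The same bound holds for a single coordinate.

**Step 3: test functions.** Define piecewise linear functions $F_0,F_1$ on $[0,3M]$, vanishing at both endpoints, as follows. The slope of $F_1$ is $-2$ on $(0,M)$ and $1$ elsewhere. The slope of $F_0$ is $-2$ on $(2M,3M)$ and $1$ elsewhere. Both are bounded by $2M$ in absolute value.

Let $F_S(u)$ have $i$th entry $F_1(u_i)$ if $j_i\in S$ and $F_0(u_i)$ otherwise. Then

$$\operatorname{div}F_S=s-3N(S,u),\qquad\|F_S\|\le2M\sqrt s.\tag{15}$$

**Step 4: proof of (12).** Work first in one coordinate. Let $F\in\{F_0,F_1\}$, $\bar\psi(u)=E\{\psi(X)\mid u\}$ and $\lambda=(16\Lambda^2M^2)^{-1}$. Integration by parts and (14) give

$$\lambda E(F'\bar\psi^2)=-2\lambda E(F\bar\psi\bar\psi')
\le4\lambda^2\Lambda^2M^2E\bar\psi^2+\Lambda^{-2}E\bar\psi'^2
\le\frac\lambda4E\bar\psi^2+E\psi^2-E\bar\psi^2.$$

Thus $E(\omega\bar\psi^2)\le E\psi^2$ for the positive weight $\omega=1+\lambda(F'-1/4)$. In other words, conditional expectation is a contraction into the $\omega$-weighted $L^2$ space.

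Tensor products of Hilbert space contractions are contractions. Let $\omega_S(u)$ be the product of the $s$ weights corresponding to $F_S$. Applying the tensor product to the indicator of $\{\hat S_g=S\}$ gives

$$E\{\omega_S(u)q_S^g(u)^2\}\le\Pr(\hat S_g=S).$$

Summing over $S$ and using $2xy\le x^2+y^2$, we obtain $E\sum_S\omega_Sq_S^Dq_S^{\bar D}\le1$.

If $N(S,u)\le s/6$, then (15) and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give

$$\log\omega_S(u)\ge\lambda s/4-6\lambda^2s\ge\lambda s/8.$$

This proves (12).

**Step 5: proof of (13).** Write $q_S=q_S^D$ and $\chi(q)=\min\{1,(4q-2)_+\}$. For each $u$, at most one $\chi(q_S)$ is nonzero. By (15) and integration by parts,

$$E\sum_S\chi(q_S)\{s-3N(S,u)\}\le2M\sqrt s\ E\sum_S\|\nabla\chi(q_S)\|.\tag{16}$$

By (14), $\|\nabla q_S\|\le\Lambda/2$. The last sum in (16) is thus at most $2\Lambda$, and it vanishes unless $\max_Sq_S\le3/4$. At such $u$, the conditional probability of disagreement is at least $1/4$. These $u$ therefore have probability at most $4\rho_1$, and the right side of (16) is at most $16\Lambda M\sqrt s\,\rho_1$.

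Outside a set of $u$ of probability at most $4\rho_1+4\rho_2/3$, some $S$ has $q_S>3/4$ and $N(S,u)\le s/6$. There the sum on the left of (16) is at least $s/2$. Everywhere it is at least $-2s$. Hence the left side is at least $s(1/2-10\rho_1-4\rho_2)$, which proves (13). ∎

**Proof of Theorem 3(i).** Let $c_1$ be a small absolute constant, and suppose first that $M=c_1m\ge1$. High variables have

$$\beta(u_i)=ae^{\eta M}+f(M)\ge(a+M)e^{\eta M/2},$$

so they are large if $c$ is small enough.

Assume that the event in the theorem has probability at least $\alpha$ at every parameter of the form (11). By Lemma 7, the event in (12) then has probability at least $\alpha-e^{-5s}\ge\alpha/2$. There are two cases.

- If $\alpha\le0.99$, then (12) gives $M^2\ge s/\{128\Lambda^2\log(2/\alpha)\}\gtrsim m^2$.
- If $\alpha>0.99$, then $\rho_1\le1-\alpha<0.01$ and $\rho_2<0.02$. Now (13) gives $M\ge m/(50\Lambda)$.

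Both conclusions contradict $M=c_1m$ when $c_1$ is small enough.

If $c_1m<1$, or if the procedure is joint and $m$ is replaced by $0$, use (11) with every variable low. For small $c$ we have $t_*\le a$, so all $s$ variables are large. By Lemma 7, the event in the theorem has prior probability at most $e^{-5s}<\alpha$.

**The risk bounds.** Changing the signs of columns reduces $L_z$ to the case $z=(1,\dots,1)^T$. Suppose that (4) holds with $R\le c_0d$, since otherwise there is nothing to prove. Taking $s$ positive effects with $b_{Dj}=e^\eta b_{\bar Dj}$ arbitrarily large shows that $R\ge s$.

Apply the result just proved with $k=R$. At the resulting parameter, some set of loss at most $R$ misses at least $s/12$ large variables. Put $Y=R/s\ge1$, $K=e^{c\eta m}$ and $\tau_R^2=\log(d/R)\ge1$. Then $\tau^2=\tau_R^2+\log(eY)$.

- For $L_P$, we obtain $Y\gtrsim(\tau_R^2+m^2)K^2$. Hence $K\log(eY)\lesssim Y$, and so $Y\gtrsim(\tau^2+m^2)K$.
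- For $L_A$, we obtain $Y\gtrsim1+\eta^2(\tau_R^2+m^2)K^2\gtrsim K^2$. Again $K\log(eY)\lesssim Y$, and so $Y\gtrsim(1+\eta^2\tau^2)K$.
- For $L_z$, all $\Delta_j$ are nonnegative, so $Y':=R/(s\eta)^2\gtrsim(\tau_R^2+m^2)K^2\ge sK^2$. Since $Y\le sY'\lesssim Y'^2$, we have $K\log(eY)\lesssim Y'$, and so $Y'\gtrsim(\tau^2+m^2)K$.

These are the lower bounds in (6). The first two arguments, with $m=0$, give the joint lower bounds, since $s\tau^2\le d$. This completes the proofs of Theorems 1 and 3. ∎

**Proof of Corollary 4.** We use the standard device of guessing the transcript. Pad the protocol to exactly $\ell$ bits, and add a uniform $\ell$-bit string to the seed. Each group reports the set that it would report if this string were the transcript. The guess is correct with probability $2^{-\ell}$, independently of the data and the original seed. This gives a separate procedure satisfying (4) with $\alpha=2^{-\ell-1}\ge e^{-s}$. Apply the lower bound for $L_A$. ∎

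### D. Proof of Theorem 5

When the pilot bound holds, the set $\{j:|\hat b_{Dj}|>r_s\}$ lies in $J$ and omits only effects with $|b_{Dj}|\le2r_s$. Since also $R^{\rm joint}\ge s$, the joint claim follows.

**Lower bound.** If the first inequality in (8) fails, we can choose $0<\mu''<\mu<\mu'<\pi/\{2\kappa(\alpha)\}$ such that (4) holds along a subsequence with $R=e^{2\eta\mu''\sqrt s}$. Put

$$M=\lceil\mu\sqrt s\rceil,\qquad \nu=\pi/(2\mu')>\kappa(\alpha),\qquad h=\nu/\sqrt s.$$

Draw the indices $j_i$ as before. Independently for each $i$, draw $(u_i,u_i')$ uniformly from the ordered pairs of adjacent integers in $\{0,\dots,M\}$. Set $b_{Dj_i}=s^{-2}e^{\eta u_i}$ and $b_{\bar Dj_i}=s^{-2}e^{\eta u_i'}$.

Define $k_i(S,u)=u_i$ if $j_i\notin S$, and $k_i(S,u)=M-u_i$ if $j_i\in S$. Call $S$ *admissible at* $u$ if every $k_i(S,u)<M$.

For large $s$, a set of loss at most $R$ contains every $j_i$ with $\max\{u_i,u_i'\}=M$. Setting to zero the coefficients with $u_i=0$ changes the law of $y_D$ by at most $1/s$ in total variation. As in Lemma 7, the probability that $|\hat S_D|\le R$ and $\hat S_D$ contains such a variable is at most $1/s+sR/(d-s)=o(1)$. The same holds for $\bar D$. Thus, with probability at least $\alpha-o(1)$, the groups select a common set admissible at both $u$ and $u'$.

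Let $\phi_S(u)=\prod_i\cos\{hk_i(S,u)\}$, which is positive for large $s$. The common set satisfies either $\phi_S(u')\ge\phi_S(u)$ or the reverse inequality. Given $u$ and the indices, $\hat S_D$ is independent of $u'$, and the symmetric statement holds for $\hat S_{\bar D}$. Therefore

$$\alpha-o(1)\le2\max_{S\text{ admissible at }u}\Pr\{\phi_S(u')\ge\phi_S(u)\mid u\},\tag{17}$$

where the maximum is over both $S$ and $u$.

Given an admissible pair, the ratio $\phi_S(u')/\phi_S(u)$ has the law of

$$(\cos h)^s\prod_i(1+\zeta_ix_i),\qquad x_i=\tan h\,\tan(hk_i),$$

with independent fair signs $\zeta_i$. This includes the case $k_i=0$. Since $hM$ stays away from $\pi/2$, we have $x_i=O(s^{-1/2})$ uniformly. With $v=\sum_ix_i^2=O(1)$, the logarithm of the ratio is

$$\sum_i\zeta_ix_i-(\nu^2+v)/2+o(1).$$

Take maximizers in (17) and a subsequence along which $v\to v_0$. If $v_0=0$, the probability in (17) tends to zero. Otherwise, by the central limit theorem, it tends to

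$$\Phi\{-(\nu^2+v_0)/(2\sqrt{v_0})\}\le\Phi(-\nu).$$

Hence $\alpha\le2\Phi(-\nu)$, contradicting $\nu>\kappa(\alpha)$.

**Upper bound.** Fix $\epsilon>0$ and $\mu>\pi/\{2\kappa(2\alpha/(1+\alpha))\}$. Put

$$M=\mu\sqrt s,\qquad h=\pi/(2M),\qquad w(x)=\eta^{-1}\log\max\{1,|x|/(sr_s)\}.$$

Add to the seed independent variables $U_j$, uniform on $[0,\epsilon M]$, and use (7) with

$$\varphi_{gj}=h\min\{M,(w(\hat b_{gj})-U_j)_+\}.$$

Condition on data for which both pilot bounds hold. All angles vanish outside $J$. On $J$, the differences $\gamma_j$ satisfy $|\gamma_j|\le h\{1+2/(\eta s)\}$.

Call $j\in J$ *marginal* if $w(\hat b_{Dj})-U_j$ is within $s^{1/4}$ of $0$ or $M$. The expected number of marginal indices is $O(s^{3/4})$. By Lemma 6, they contribute $o_P(1)$ to the total variation distance between $Q$ and $Q'$.

For any other index, either both angles equal the same endpoint, or both are at least $h(s^{1/4}-2)$ from the endpoints. In the latter case, let $\delta_j=\sqrt{Q_j'/Q_j}-1$ for the two Bernoulli marginals. Under $Q$,

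$$|\delta_j|=O(s^{-1/4}),\qquad E\delta_j=\cos\gamma_j-1,\qquad E\delta_j^2=2(1-\cos\gamma_j).$$

Sum over these indices, and put $v=4\sum_j\gamma_j^2\le(\pi/\mu)^2+o(1)$. Their log likelihood ratio $\Gamma=2\sum_j\log(1+\delta_j)$ has mean $-v/2+o(1)$, variance $v+o(1)$ and uniformly small independent summands. By the central limit theorem, their overlap is

$$E\min\{1,e^\Gamma\}=2\Phi(-\sqrt v/2)+o(1).$$

Consequently, $O\ge2\Phi\{-\pi/(2\mu)\}-o_P(1)$, uniformly over the parameter and the conditioning data. The constant exceeds $2\alpha/(1+\alpha)$. By Lemma 6, the groups select the same subset of $J$ with probability at least $\alpha$ for large $s$, with the pilot bounds holding as well.

Every omitted effect then satisfies $|b_{gj}|\le r_s+sr_se^{\eta(1+\epsilon)M}$. Thus

$$\log R^{\rm sep}\le2\eta(1+\epsilon)\mu\sqrt s+o(\sqrt s).$$

Letting $\epsilon$ and $\mu$ decrease to their limits proves (8). ∎
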